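# The Least Smoothing Noise for General Threat Norms, up to a Tight log log d Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing pays for its certificates with noise. For Rényi-type ($D_{MR}$) robustness in the ℓ₂ and ℓ∞ norms, the Gaussian mechanism is known to minimize the expected ℓ∞ norm of the noise up to a factor $O(\sqrt{\log d})$. We ask (i) which features of a general threat norm determine the least noise, and (ii) how precisely they determine it. For every unconditional norm, and every norm in Löwner position, we show that the Euclidean radius and the ℓ∞ packing numbers of the threat set determine the least noise up to a factor $O(\log\log d)$. This factor cannot be improved. For every symmetric norm, we give a closed formula that is exact up to absolute constants. The lower bounds hold for all mechanisms, including input-dependent ones.

## 1 Introduction

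A small, deliberately chosen perturbation can change the prediction of a neural network. Randomized smoothing protects against this by classifying a noisy copy of the input (Lecuyer et al., 2019; Cohen et al., 2019). Since noise also costs accuracy, one wants the least noise that supports a given certificate.

*A Unified Framework for Randomized Smoothing Based Certified Defenses* (Anonymous), cited below as [UF], makes this question precise by measuring noise through $\mathbb E\|z\|_\infty$. Its main results (Theorems 12, 17 and 18) place the Gaussian mechanism within $O(\sqrt{\log d})$ of optimal for ℓ₂ and ℓ∞ threats. Two questions remain. What is the true order of the least noise? And what happens for other threats, such as weighted, patch-wise or transform-domain perturbations?

We answer them in terms of the Euclidean radius $R$ and a packing parameter $\Pi$ of the threat ball. In units of $r/\sqrt\epsilon$, where $r$ is the robust radius and $\epsilon\le1$ the divergence budget, our contributions are as follows.

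1. For **every** norm, noise $O(R+\Pi\log\log d)$ certifies $D_{MR}$ robustness.
2. For every *balanced* norm, every mechanism needs noise $\Omega(R+\Pi)$. This class contains all unconditional norms and a linear image of every norm.
3. For every symmetric norm, we determine the least noise up to absolute constants.
4. We exhibit two norms with $R\asymp\Pi\asymp1$ whose least noise is $\Theta(1)$ and $\Theta(\log\log d)$. The gap between items 1 and 2 is therefore unavoidable.

The same method determines the least noise for $D_\infty$ robustness within $O(\log\log d)$ for every unconditional norm.

| Threat norm | Lower bound in [UF] | Isotropic Gaussian | This paper |
|---|---|---|---|
| ℓ₂ | $1$ | $\sqrt{\log d}$ | $\Theta(\sqrt{\log d})$ |
| ℓ∞ | $\sqrt d$ | $\sqrt{d\log d}$ | $\Theta(\sqrt d)$ |
| any symmetric norm | none | $R\sqrt{\log d}$ | exact order (Theorem 7) |
| any balanced norm | none | $R\sqrt{\log d}$ | between $R+\Pi$ and $R+\Pi\log\log d$ |

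Table 1: Noise for $D_{MR}$ robustness, in units of $r/\sqrt\epsilon$ and up to constants.

## 2 Related Work

Three lines of work are relevant. The first studies the limits of smoothing. Zheng et al. (2020) use the same criterion as [UF], retain the $\sqrt{\log d}$ gap, and extend the framework to ℓ_p with $p\ge2$. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) establish the polynomial loss in $d$ for $p>2$ under other criteria.

The second comes from differential privacy (DP). For general sensitivity bodies, the geometric bounds of Hardt & Talwar (2010), Nikolov et al. (2013) and Edmonds et al. (2020) lose powers of $\log d$ when applied to ℓ∞ error. For ℓ∞ sensitivity under $(\epsilon,\delta)$-DP, Steinke & Ullman (2016) reduced the Gaussian's $\sqrt{\log d}$ overhead, and Dagan & Kur (2020) and Ghazi et al. (2020) removed it. We take from Dagan and Kur the idea of very light-tailed product noise whose score has nearly exponential tails. Such noise need not be $D_{MR}$-robust, and our main step repairs it. Packing lower bounds for concentrated DP are due to Bun & Steinke (2016).

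The third is probabilistic. A theorem of Pathak & Zhivotovskiy (2026) implies that Gaussian noise is optimal up to a constant for ℓ₂ threats when a quadratic KL bound holds at all radii. The first two rows of Table 1 thus have close precedents. Our contribution lies in the last two rows and their sharpness. The proofs also use chaining with two metrics (Talagrand, 2021), the moving-exponent argument of Gross (1975), applied to flows by Cruzeiro (1983), and the Hammersley–Chapman–Robbins $\chi^2$ argument.

## 3 Robustness in General Norms

Throughout, $d\ge2$, and $\|\cdot\|$ is a norm on $\mathbb R^d$ with unit ball $K$ and dual norm $\|\cdot\|_*$. The symbols $C,\lesssim,\asymp$ involve only absolute constants. We put
$$J=\log(1+\log 4d)\ge1,$$
which has order $\log\log d$.

**Definition 1 (Divergences).** For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$, with value $\infty$ unless $P\ll Q$. Let $D_\infty$ be its limit as $\alpha\to\infty$, and let $D_{MR}=\sup_{\alpha>1}D_\alpha/\alpha$.

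**Definition 2 (Least Noise).** A mechanism is a Markov kernel $\mathcal A$ from $\mathbb R^d$ to $\mathbb R^d$. It is $(r,D,\|\cdot\|,\epsilon)$-robust if $D(\mathcal A(x)\|\mathcal A(x'))\le\epsilon$ whenever $\|x-x'\|\le r$. We write $\mathrm{OPT}_{MR}$ and $\mathrm{OPT}_\infty$ for the infimum of
$$\sup_x\mathbb E\|\mathcal A(x)-x\|_\infty$$
over robust mechanisms, with $D=D_{MR}$ and $D=D_\infty$ respectively.

Like Zheng et al. (2020), we take the domain to be $\mathbb R^d$. On a small cube, a constant map would be both robust and accurate.

**Definition 3 (Radius and Packing Parameter).** Let $\mathcal N(t)$ be the largest size of a subset of $K$ whose pairwise ℓ∞ distances exceed $t$. Set
$$R=\max_{h\in K}\|h\|_2,\qquad \Pi=\sup_{t>0}\,t\sqrt{\log\mathcal N(t)}.$$

**Definition 4 (Classes of Norms).** A norm is *unconditional* if it is invariant under sign changes of the coordinates, and *symmetric* if it is also invariant under permutations. It is *balanced* if some random vector $H\in K$ satisfies $\|H\|_2=R$ and $\mathbb EH_iH_j=0$ for all $i\ne j$.

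Unconditional norms are balanced: put random signs on a longest vector of $K$. By John's theorem, so are norms in Löwner position, meaning that the smallest ellipsoid containing $K$ is a ball. These include Schatten norms and ℓ_p norms in any orthonormal basis.

### 3.1 Certifying Robustness in Balanced Norms

Our main result follows. All proofs are in Appendix B.

**Theorem 5 (Least Noise for General Norms).** *For every norm and all $r,\epsilon>0$,*
$$\mathrm{OPT}_{MR}\lesssim\frac r{\sqrt\epsilon}\,(R+J\,\Pi),\tag{1}$$
*and additive noise achieves this bound. If the norm is balanced and $\epsilon\le1$, then*
$$\mathrm{OPT}_{MR}\gtrsim\frac r{\sqrt\epsilon}\,(R+\Pi).\tag{2}$$

Equivalently, for a balanced norm and noise budget $a$, the best certifiable radius lies between $a\sqrt\epsilon/(R+J\Pi)$ and $a\sqrt\epsilon/(R+\Pi)$, up to constants.

Some hypothesis is needed in (2). The body $K=\{t\mathbf 1+w:|t|\le1,\ \|w\|_2\le1/d\}$ has $R\ge\sqrt d$, yet Gaussian noise concentrated along $\mathbf 1$ gives $\mathrm{OPT}_{MR}\lesssim r/\sqrt\epsilon$.

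The difficulty in (1) is that a small maximum calls for very light tails, while $D_{MR}$ robustness constrains arbitrarily rare events. The next theorem separates these requirements. It lets the score of a candidate noise be far from sub-Gaussian, provided that one integrable variable accounts for the excess in all directions.

**Theorem 6 (Repairing a Log-Concave Noise).** *Let $\xi$ have density $e^{-V}$, with $V:\mathbb R^d\to\mathbb R$ even and convex. Put $\zeta=\nabla V(\xi)$. Assume $\mathbb Ee^{t\|\zeta\|_2}<\infty$ for some $t>0$, and $\mathbb P(\|\xi\|_\infty\le a)\ge3/4$. Suppose that a variable $X\ge0$ satisfies $\mathbb EX\le\Lambda$ and*
$$\big\|\,(|\langle\zeta,h\rangle|-\sqrt p\,X)_+\big\|_{L^p}\le\Lambda\sqrt p\qquad\text{for all }h\in K,\ p\in\{2,4,8,\dots\}.\tag{3}$$
*Then an additive mechanism shows that $\mathrm{OPT}_{MR}\lesssim a\Lambda r/\sqrt\epsilon$.*

### 3.2 Certifying Robustness in Symmetric Norms

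For symmetric norms we can close the remaining gap. Let $\varphi(k)=\|e_1+\dots+e_k\|$ and $L_k=\log(ed/k)$. For $0\le j\le j^*:=\lfloor\log_2\log(ed)\rfloor$, define
$$I_j=\{k\in[d]:2^j\le L_k<2^{j+1}\},\qquad A_j=\max_{k\in I_j}\frac{\sqrt{kL_k}}{\varphi(k)}.$$
The sets $I_j$ partition $[d]$. They are nonempty because consecutive values of $L_k$ differ by less than 1.

**Theorem 7 (Exact Order).** *For every symmetric norm and $\epsilon\le1$,*
$$\mathrm{OPT}_{MR}\asymp\frac r{\sqrt\epsilon}\Big(R+\sum_{j=0}^{j^*}A_j\Big).$$

A packing argument with $k$-sparse vectors detects only the largest $A_j$. The theorem says that the obstructions at different sparsity levels add up, because each forces a separate gap between order statistics of the noise. This makes Theorem 5 tight at both ends.

**Corollary 8 (The Factor log log d Is Necessary).** *In every dimension there are two symmetric norms with $R=1$ and $\Pi\asymp1$ such that, for $\epsilon\le1$, one has $\mathrm{OPT}_{MR}\asymp r/\sqrt\epsilon$ and the other has $\mathrm{OPT}_{MR}\asymp Jr/\sqrt\epsilon$.*

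### 3.3 Certifying $D_\infty$ Robustness

For the stricter divergence, the relevant parameter is $W=\mathbb E\|\mathcal E\|_*$, where $\mathcal E$ has independent standard exponential coordinates.

**Theorem 9.** *For every unconditional norm and $\epsilon\le1$,*
$$\frac r\epsilon\,W\lesssim\mathrm{OPT}_\infty\lesssim\frac r\epsilon\,JW.$$

For ℓ∞ we have $W=d$, so the lower bound has the order stated in Theorem 16 of [UF].

## 4 Examples

We evaluate Theorem 7 in units of $r/\sqrt\epsilon$.

**The ℓ_p norms.** For $p\ge2$, put $\vartheta=\frac12-\frac1p$. Then $R=d^\vartheta$ and $\sqrt{kL_k}/\varphi(k)=(ed)^\vartheta e^{-\vartheta L_k}\sqrt{L_k}$. Summing over the levels shows that the least noise has order
$$d^{\vartheta}\sqrt{\min\{1/\vartheta,\ \log d\}},$$
uniformly in $p$. For $p\le2$ we have $R=1$, $A_j\le2^{(j+1)/2}$ and $A_{j^*}\ge\sqrt{\log ed}$, so the order is $\sqrt{\log d}$.

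**The weak ℓ₂ norm.** Write $h_1^*\ge\dots\ge h_d^*$ for the sorted moduli of $h$, and let $\|h\|=\max_kk^{-1/2}\sum_{i\le k}h_i^*$. Then $\varphi(k)=\sqrt k$ and $R\asymp\sqrt{\log d}$. The least noise has order $\sqrt{\log d}$, as for the smaller ℓ₂ ball. Isotropic Gaussian noise needs order $\log d$.

## 5 Conclusion

Two geometric parameters determine the least smoothing noise for every balanced norm within a tight factor $O(\log\log d)$. For symmetric norms, an explicit sum determines it up to constants. Our mechanisms come from a separation argument, and we do not give an efficient sampler. Finding one, and finding a comparable formula for unbalanced norms, are left open.

## References

Anonymous. A unified framework for randomized smoothing based certified defenses. Manuscript. [UF]

A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify ℓ∞ robustness for high-dimensional images. arXiv:2002.03517, 2020.

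C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

A. B. Cruzeiro. Équations différentielles ordinaires: non explosion et mesures quasi-invariantes. *J. Funct. Anal.*, 1983.

Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817, 2020.

A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. arXiv:2012.09116, 2020.

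L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. arXiv:2002.03239, 2020.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

R. Pathak, N. Zhivotovskiy. A remark on the majorizing measures theorem for general processes. arXiv:2606.03973, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

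G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. arXiv:2002.08118, 2020.

T. Zheng, D. Wang, B. Li, J. Xu. Towards assessment of randomized smoothing mechanisms for certifying adversarial robustness. arXiv:2005.07347, 2020.

## A Background

We use the following standard facts.

**(F1)** For $1<\alpha\le\infty$, $D_\alpha$ satisfies data processing, is jointly quasi-convex, and is jointly lower semicontinuous under weak convergence on $\mathbb R^d$ (van Erven & Harremoës, 2014).

**(F2)** If consecutive laws in $P_0,\dots,P_k$ have $D_{MR}\le\epsilon$ in both directions, then $D_{MR}(P_0\|P_k)\le k^2\epsilon$ (Bun & Steinke, 2016).

**(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973). If a log-concave probability measure gives mass at least $2/3$ to a symmetric convex set $Q$, then the complement of $uQ$ has mass at most $2^{-(u+1)/2}$ for $u\ge1$ (Borell, 1974).

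**(F4)** Let $\eta_i$ be independent and centered, with $\mathbb E|\eta_i|^k\le k!\,\sigma^2\beta^{k-2}$ for all integers $k\ge2$. Bernstein's inequality gives
$$\|\langle\eta,w\rangle\|_{L^p}\lesssim\sqrt p\,\sigma\|w\|_2+p\beta\|w\|_\infty\qquad(p\ge2).$$
If $\|Y\|_{L^k}\le\sqrt k$ for all $k\ge1$, then $\mathbb Ee^{Y^2/C}\le2$. If $Y$ is centered and $\mathbb Ee^{Y^2}\le3$, then $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2}$ for all $\lambda$ (Boucheron et al., 2013, Chapter 2).

**(F5)** If $Y_n\ge0$ and $\|Y_n\|_{L^{2^n}}\le1$ for all $n\ge1$, then $\mathbb E\sup_nY_n\le3$. Indeed, $\mathbb P(\sup_nY_n>u)\le\sum_nu^{-2^n}\le2u^{-2}$ for $u\ge2$.

## B Omitted Proofs

For $Z\sim\mu$, let $\mu_h$ be the law of $Z+h$. Put $\kappa=\max_{h\in K}\|h\|_\infty$. Then $\kappa\le R$, and a packing of the form $\{h,-h\}$ shows that $\kappa\le\Pi$.

### B.1 Repairing a log-concave noise

**Lemma 10.** *Let $Z\sim\mu$ have a positive density $f$ with $\log f$ Lipschitz, and put $S=-\nabla\log f(Z)$. If $\mathbb Ee^{\lambda\langle S,h\rangle}\le e^{\lambda^2\rho}$ for all $\lambda>0$, then $D_{MR}(\mu_h\|\mu)\le\rho$.*

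*Proof.* Fix $\alpha>1$. Let $\phi$ be smooth, Lipschitz and bounded between two positive constants. For $t\in[0,1]$, put
$$p=p(t)=1+\frac{1-t}{\alpha-1},\qquad\Phi(t)=\frac1p\log\mathbb E\,\phi(Z+th)^p.$$
Let $\nu_t$ be the probability measure proportional to $\phi(z+th)^p\mu(dz)$. Differentiating and integrating by parts gives
$$\Phi'(t)=-\frac{\mathrm{KL}(\nu_t\|\mu)}{(\alpha-1)p^2}+\frac1p\,\mathbb E_{\nu_t}\langle S,h\rangle.$$
The Gibbs variational inequality gives $\mathbb E_{\nu_t}\langle S,h\rangle\le\mathrm{KL}(\nu_t\|\mu)/\lambda+\lambda\rho$. Taking $\lambda=(\alpha-1)p$ yields $\Phi'\le(\alpha-1)\rho$. Hence
$$\int\phi\,d\mu_h\le e^{(\alpha-1)\rho}\|\phi\|_{L^{\alpha/(\alpha-1)}(\mu)}.$$
By density and duality, $\|d\mu_h/d\mu\|_{L^\alpha(\mu)}\le e^{(\alpha-1)\rho}$. This says $D_\alpha(\mu_h\|\mu)\le\alpha\rho$. □

The next lemma turns an average bound on the score into a pointwise bound.

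**Lemma 11.** *Let $\xi,\zeta,a$ be as in Theorem 6, without assuming (3). Let $N$ be a norm with $\mathbb EN(\zeta)\le b$. Then there is an even positive density $f$, with $\log f$ Lipschitz, such that*
$$N(\nabla\log f)\le10b\ \text{ a.e.},\qquad\int\|z\|_\infty f(z)\,dz\le3a.$$

*Proof.* Rescale $N$ so that $b=1$, and let $B$ be the unit ball of its dual norm. Put $q=e^{-V}$ and
$$q_t(z)=\max_{w\in tB}q(z-w),\qquad M(t)=\int q_t\qquad(t\ge0).$$
The function $q_t(z)$ is jointly log-concave in $(t,z)$. Also $M$ is finite, since a log-concave density decays exponentially. By (F3), $\log M$ is concave, and $\log M(0)=0$.

Convexity of $V$ gives $q_t\le q\,e^{tN(\nabla V)}$ almost everywhere. Therefore
$$\frac{\log M(t)}t\le\lim_{s\downarrow0}\frac{\log\mathbb Ee^{sN(\zeta)}}s=\mathbb EN(\zeta)\le1.$$

Define $\tilde f=\int_0^\infty10e^{-10t}q_t\,dt$. This function is even and log-concave, with $\tilde f\ge q$ and $\int\tilde f\le10/9$. For $w\in uB$ we have $q_t(z+w)\le q_{t+u}(z)$, so $\tilde f(z+w)\le e^{10u}\tilde f(z)$. Thus $f=\tilde f/\int\tilde f$ satisfies the gradient bound.

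Finally, $f$ gives $[-a,a]^d$ mass at least $\frac9{10}\cdot\frac34>\frac23$. By (F3),
$$\int\|z\|_\infty f\le a\Big(1+\int_1^\infty2^{-(u+1)/2}du\Big)\le3a.\qquad\square$$

**Proof of Theorem 6.** Choose a finite $T\subset K$ whose convex hull contains $K/2$. We first treat a random direction in $T$, and then all directions at once.

For a strictly positive probability vector $\omega$ on $T$, define the norm
$$N_\omega(s)=\sup_{n\ge1}2^{-n/2}\Big(\sum_{h\in T}\omega_h|\langle s,h\rangle|^{2^n}\Big)^{2^{-n}}.$$
Minkowski's inequality gives $N_\omega(\zeta)\le X+\sup_nY_n$, where
$$Y_n=2^{-n/2}\Big(\sum_h\omega_h\big(|\langle\zeta,h\rangle|-2^{n/2}X\big)_+^{2^n}\Big)^{2^{-n}}.$$
By (3), $\|Y_n\|_{L^{2^n}}\le\Lambda$. Hence (F5) gives $\mathbb EN_\omega(\zeta)\le4\Lambda$. Lemma 11 now supplies a density $f_\omega$ with $N_\omega(\nabla\log f_\omega)\le40\Lambda$ almost everywhere and expected ℓ∞ norm at most $3a$.

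For a sufficiently large absolute constant $C_1$, set
$$\Psi_h(f)=\int f\exp\Big(\frac{\langle\nabla f/f,\,h\rangle^2}{(C_1\Lambda)^2}\Big).$$
Apply (F4) to $h\sim\omega$ at almost every point $z$, and integrate against $f_\omega$. This gives
$$\sum_h\omega_h\Psi_h(f_\omega)\le2.\tag{4}$$

We claim that the convex hull of the vectors $x^\omega=(\Psi_h(f_\omega))_{h\in T}$ meets the open convex set $\{x:\max_hx_h<3\}$. Otherwise, separation gives a probability vector $\omega'$ with $\langle\omega',x^\omega\rangle\ge3$ for all $\omega$. Take $\omega=\frac34\omega'+\frac14\mathrm{Unif}(T)$. Then $\langle\omega,x^\omega\rangle\ge9/4$, contradicting (4).

The functional $\Psi_h(f)$ is convex in $f$, because its integrand is the perspective of a convex function. So some finite mixture $f$ of the $f_\omega$ has $\Psi_h(f)\le3$ for all $h\in T$. Convexity in $h$ extends this to $K/2$.

This mixture is even, has Lipschitz logarithm, and has expected ℓ∞ norm at most $3a$. Its score $S$ is centered, so (F4) gives
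$$\mathbb Ee^{\langle S,h\rangle}\le e^{(C\Lambda\|h\|)^2}\qquad(h\in\mathbb R^d).$$
By Lemma 10, its law satisfies $D_{MR}(\mu_h\|\mu)\le(C\Lambda\|h\|)^2$. Multiplying the noise by $C\Lambda r/\sqrt\epsilon$ completes the proof. □

### B.2 Upper bounds

All three upper bounds start from the following product noise.

**Lemma 12.** *Let $g:[0,\infty)\to(0,\infty)$ be nondecreasing with at most linear growth. There is a vector $\xi$ with i.i.d. coordinates that satisfies the hypotheses of Theorem 6 other than those on $X$, with*
$$a=\int_0^{\log4d}\frac{du}{g(u)}.$$
*Its score is $\zeta_i=\pm g(U_i)$, with independent uniform signs. The $U_i$ are i.i.d. with density proportional to $e^{-u}/g(u)$, and $\mathbb P(U_i\ge u)\le e^{-u}$.*

*Proof.* The function $G(u)=\int_0^u1/g$ is concave, increasing and unbounded. Hence $v(x)=G^{-1}(|x|)$ is finite, even and convex. Give $\xi_i$ density proportional to $e^{-v}$, and put $U_i=v(\xi_i)$.

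A change of variables gives the stated laws. Since $1/g$ is nonincreasing, $U_i$ is stochastically dominated by a standard exponential variable. This gives the exponential moment of $\zeta$. A union bound gives $\mathbb P(\max_iU_i>\log4d)\le1/4$. □

**Proof of the upper bound in Theorem 5.** Use Lemma 12 with
$$g(u)=(1+u)\min\{1+u,J\}.\tag{5}$$
Since $1/g\le(1+u)^{-2}+J^{-1}(1+u)^{-1}$, we have $a\le2$. For $k\ge2$ we have $g^{k-1}\le J^{k-2}(1+u)^k$, so
$$\mathbb E|\zeta_i|^k=\frac{\int g^{k-1}e^{-u}du}{\int g^{-1}e^{-u}du}\le\frac{e\,k!\,J^{k-2}}{\int(1+u)^{-2}e^{-u}du}\lesssim k!\,J^{k-2}.$$
By (F4),
$$\|\langle\zeta,w\rangle\|_{L^p}\lesssim\sqrt p\,\|w\|_2+pJ\|w\|_\infty.\tag{6}$$

Put $\Lambda_0=R+J\Pi$ and $t_n=2^{-n/2}\Pi$. For $n\ge1$, take a maximal subset $T_n\subset K$ with pairwise ℓ∞ distances exceeding $t_n$. Then $|T_n|\le e^{2^n}$, and each $h\in K$ has a point $\pi_nh\in T_n$ within distance $t_n$. Put $T_0=\{0\}$ and $\pi_0h=0$, which is within $\kappa\le t_0$ of $h$.

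Both $h-\pi_nh$ and $\pi_nh-\pi_{n-1}h$ have ℓ₂ norm at most $2R$ and ℓ∞ norm at most $3t_n$. By (6), either vector $w$ satisfies
$$\|\langle\zeta,w\rangle\|_{L^{2^n}}\lesssim2^{n/2}\Lambda_0.\tag{7}$$

Let $M_n=\max_{h\in K}|\langle\zeta,\pi_nh-\pi_{n-1}h\rangle|$. This is a maximum of at most $e^{2\cdot2^n}$ variables, so $\|M_n\|_{L^{2^n}}\lesssim2^{n/2}\Lambda_0$. By (F5), the variable $X=4\sup_n2^{-n/2}M_n$ has $\mathbb EX\lesssim\Lambda_0$. Moreover,
$$|\langle\zeta,h\rangle|\le\sum_{m=1}^nM_m+|\langle\zeta,h-\pi_nh\rangle|\le2^{n/2}X+|\langle\zeta,h-\pi_nh\rangle|.$$
Together with (7), this proves (3) with $\Lambda=C\Lambda_0$. Theorem 6 gives (1). □

**Proof of the upper bound in Theorem 7.** For $0\le j\le j^*$, put
$$b_j=2^{-j/4}R+\sum_{i=0}^{j^*}2^{-|i-j|/4}A_i,\qquad\theta_j=2^j/b_j.$$
Then $\sum_jb_j\lesssim R+\sum_jA_j$. Since $b_{j+1}\le2^{1/4}b_j$, the sequence $\theta_j$ increases.

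*The noise.* Let $Q_0=[0,4)$ and $Q_j=[2^{j+1},2^{j+2})$ for $j\ge1$, and extend the last interval $Q_{j^*}$ to infinity. Use Lemma 12 with $g=\theta_j$ on $Q_j$. Since $\log4d\le2^{j^*+2}$, we get $a\le4\sum_jb_j$. It remains to verify (3) with an absolute constant $\Lambda$.

Write $\zeta=\sum_j\theta_j\eta^j$, where $\eta^j_i=\operatorname{sign}(\zeta_i)\mathbf 1\{U_i\in Q_j\}$. Then $\mathbb P(\eta_i^j\ne0)\le e^{2-2^{j+1}}$. Let $n_j$ be the number of nonzero coordinates of $\eta^j$, and put
$$k_j=de^{1-2^j}\in[1,d],\qquad X_0=1+\sum_jn_j/k_j.$$
Since $\mathbb En_j/k_j\le e^{1-2^j}$, we have $\mathbb EX_0\lesssim1$.

*Splitting each level.* Fix $p\ge2$ and $h\in K$. By symmetry, assume $h_1\ge\dots\ge h_d\ge0$, and set $h_i=0$ for $i>d$. Define
$$F(y)=\int_0^yh_{\lceil t\rceil}\,dt,\qquad y_j=\min\{p2^{-j},k_j\},\qquad\Sigma=\sum_j\theta_jF(y_j).$$
The function $F$ is concave and nondecreasing. If $y_j=k_j$, then
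$$|\langle\eta^j,h\rangle|\le F(n_j)\le X_0F(y_j).$$

Otherwise $y_j=p2^{-j}$. The first $\lfloor y_j\rfloor$ coordinates then contribute at most $F(y_j)$. The remaining part $w^j$ of $h$ has $\|w^j\|_2\le R$ and $\|w^j\|_\infty\le F(y_j)/y_j$. The inequality $k!\ge x^ke^{-x}$, at $x=2^j$, shows that (F4) applies to $\eta^j$ with $\sigma=e^{1-2^{j-1}}$ and $\beta=2^{-j}$. Thus
$$\|\langle\eta^j,w^j\rangle\|_{L^p}\lesssim\sqrt p\,e^{-2^{j-1}}R+F(y_j).$$
Multiply by $\theta_j$, use $\theta_jR\le2^{5j/4}$, and sum over $j$. We obtain
$$\big\|(|\langle\zeta,h\rangle|-X_0\Sigma)_+\big\|_{L^p}\lesssim\sqrt p+\Sigma.\tag{8}$$

*Bounding $\Sigma$.* Averaging $h$ over signs and permutations shows that $\frac{F(k)}k(e_1+\dots+e_k)\in K$. Hence, for $k\in I_i$,
$$F(k)\le k/\varphi(k)\le A_i2^{-i/2}\sqrt k.$$
Let $m_j=\max\{1,\lfloor y_j\rfloor\}$, and define $i_j$ by $m_j\in I_{i_j}$. Since $m_j\le k_j$, we have $i_j\ge j$. Concavity of $F$, and its linearity on $[0,1]$, give $F(y_j)\le\sqrt{2y_j}\,A_{i_j}2^{-i_j/2}$. Using $b_j\ge2^{-(i_j-j)/4}A_{i_j}$, we get
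$$\theta_jF(y_j)\le\sqrt{2^{j+1}y_j}\;2^{-(i_j-j)/4}.\tag{9}$$

Let $j_0$ be the least integer $j\ge0$ with $de^{-2^{j-1}}\le p$.

- For $j\ge j_0$, we have $2^jy_j\le2^jk_j\le e\,2^je^{-2^{j-1}}p$. These terms of (9) sum to $O(\sqrt p)$.
- For $j<j_0$, we have $m_j\le p<de^{-2^{j_0-2}}$, so $i_j\ge j_0-2$. Since $2^jy_j\le p$, these terms sum to at most $\sqrt{2p}\sum_{j<j_0}2^{-(j_0-2-j)/4}\lesssim\sqrt p$.

Hence $\Sigma\lesssim\sqrt p$. Now (8) gives (3) with $X=CX_0$ and $\Lambda\lesssim1$, and Theorem 6 applies. □

**Proof of the upper bound in Theorem 9.** With $g$ from (5), $|\zeta_i|$ is stochastically dominated by $J(1+\mathcal E_i)$. The dual norm is unconditional, hence monotone in the moduli of the coordinates. Jensen's inequality gives $\|\mathbf 1\|_*\le W$, so $\mathbb E\|\zeta\|_*\le2JW$.

Apply Lemma 11 with $N=\|\cdot\|_*$. It gives noise of expected ℓ∞ norm at most 6 whose log-density is $20JW$-Lipschitz for $\|\cdot\|$. Multiply this noise by $20JWr/\epsilon$. □

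### B.3 Lower bounds

**Lemma 13.** *Neither infimum in Definition 2 changes if we restrict to $\mathcal A(x)=x+Z$, where $Z$ has a positive continuous density that is invariant under all signed permutations preserving the norm.*

*Proof.* Let $\mathcal A$ be robust with noise at most $a$. Let $X$ have density $w_n\propto e^{-\|x\|_1/n}$, and let $\mu^n$ be the law of $\mathcal A(X)-X$. Then $\mu^n_h$ is the image of
$$w_n(x+h)\,dx\;\mathcal A(x+h)(dy)$$
under $(x,y)\mapsto y-x$. Since $w_n(x+h)\le e^{\|h\|_1/n}w_n(x)$, data processing gives
$$D_\alpha(\mu_h^n\|\mu^n)\le\|h\|_1/n+\sup_xD_\alpha(\mathcal A(x+h)\|\mathcal A(x))\qquad(1<\alpha\le\infty).$$
Each $\mu^n$ has expected ℓ∞ norm at most $a$, so a subsequence converges weakly. By (F1), the limit is a robust additive noise, and its expected ℓ∞ norm is at most $a$.

Average the limit over the symmetries and convolve it with an arbitrarily small isotropic Gaussian. Both operations preserve robustness by (F1). □

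From now on, $Z\sim\mu$ is such a noise and $a=\mathbb E\|Z\|_\infty<\infty$. Both optima are linear in $r$. For $D_{MR}$ we may therefore take $r=\sqrt\epsilon\le1$.

By (F2), $D_{MR}(\mu_h\|\mu)\le(\|h\|+1)^2$ for every $h$. For any event $E$, data processing then gives
$$\log\frac1{\mu(E)}\le\frac\alpha{\alpha-1}\log\frac1{\mu_h(E)}+\alpha(\|h\|+1)^2.$$
Optimizing over $\alpha$ yields
$$\sqrt{\log(1/\mu(E))}\le\sqrt{\log(1/\mu_h(E))}+\|h\|+1.\tag{10}$$

**Proof of the lower bound in Theorem 5.** For $h\in rK$, robustness at order 2 gives
$$\chi^2(\mu_h\|\mu)\le e^{2\epsilon}-1\le7\epsilon,\qquad\mu_h(E)^2\le e^2\mu(E).$$
It follows that $r\kappa\le20a$. Otherwise, take $h\in rK$ with $\|h\|_\infty>20a$, and let $E=\{\|z\|_\infty\ge10a\}$. Then $\mu(E)\le0.1$ and $\mu_h(E)\ge0.9$, contradicting the second inequality.

*The radius.* Let $\psi$ clip every coordinate to $[-22a,22a]$. For $h\in K$, the quantity $\langle h,\psi(Z+rh)-\psi(Z)\rangle$ is nonnegative. It equals $r\|h\|_2^2$ on $\{\|Z\|_\infty\le2a\}$, an event of probability at least $1/2$. By Cauchy–Schwarz,
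$$\tfrac12r\|h\|_2^2\le\int\langle h,\psi\rangle\,d(\mu_{rh}-\mu)\le\sqrt{7\epsilon\,\mathbb E\langle h,\psi(Z)\rangle^2}.$$
Square, and average over $h=H$ from Definition 4. The mixed terms vanish, leaving $r^2R^4/4\le7\epsilon(22a)^2R^2$. Hence $R\lesssim a$.

*The packing parameter.* Let $h^1,\dots,h^n\in K$, with $n\ge2$, have pairwise ℓ∞ distances exceeding $t$. Then $t\le2R$. Put $x^i=4ah^i/t$. The cubes $E_i=x^i+[-2a,2a]^d$ are disjoint, so some $E_i$ has $\mu(E_i)\le1/n$. On the other hand, $\mu_{x^i}(E_i)\ge1/2$. By (10),
$$\sqrt{\log n}\le2+4a/t.$$
Therefore $\Pi\le4R+4a\lesssim a$. □

**Proof of the lower bound in Theorem 7.** A symmetric norm is balanced, so $R\lesssim a$. Since $\sqrt k/\varphi(k)\le R$, we have $A_j\le2^{(j+1)/2}R$. It thus suffices to bound $\sum_{j\ge j_1}A_j$, where $j_1$ is a large absolute constant.

By Lemma 13, the signs of $Z$, the ranks of its moduli, and its sorted moduli $Z^*$ are independent. The signs and ranks are uniform.

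Fix $j\ge j_1$, and let $m\in I_j$ attain $A_j$. Put
$$\ell=\log(d/m)\ge2^j-1,\qquad k=\lfloor\sqrt{md}\rfloor,\qquad\Delta_j=Z_m^*-Z_k^*.$$
For large $j_1$, we have $k-2m\ge\frac12\sqrt{md}$. Let $t$ be a median of $\Delta_j$, and let $h=t(e_1+\dots+e_{2m})$.

Let $E$ be the event that the first $2m$ coordinates are positive and lie among the $3m$ largest in modulus. By symmetry,
$$\mu(E)\le\Big(\frac{3m}{2d}\Big)^{2m}\le e^{-2m(\ell-1)}.$$

Suppose that $\Delta_j\le t$ and that the first $2m$ coordinates of $Z$ are positive and among its $k$ largest in modulus. After adding $h$, each of them is at least $Z_m^*$. At most $m$ other coordinates have modulus that large, so $Z+h\in E$. Therefore
$$\mu_h(E)\ge\frac12\Big(\frac{k-2m}{2d}\Big)^{2m}\ge e^{-m(\ell+4)}.$$

For large $j_1$, inequality (10) now gives
$$2t\varphi(m)\ge\|h\|\ge\sqrt{2m(\ell-1)}-\sqrt{m(\ell+4)}-1\ge\tfrac14\sqrt{mL_m}.$$
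Hence $\mathbb E\Delta_j\ge t/2\ge A_j/16$.

Finally, $L_k\ge L_m/2$, so the rank interval $[m,k]$ lies in $I_j\cup I_{j-1}$. The intervals belonging to levels of equal parity are therefore disjoint, and $\sum_{j\ge j_1}\Delta_j\le2Z_1^*$. Taking expectations gives $\sum_{j\ge j_1}A_j\le32a$. □

**Proof of the lower bound in Theorem 9.** Here we normalize $r=\epsilon\le1$. The density $f$ of $Z$ then satisfies $f(z+h)\le e^{\|h\|+1}f(z)$ for all $z$ and $h$.

Choose $h$ with $\|h\|_\infty=8a$ and $\|h\|=8a/\kappa$. The cube $(-4a,4a)^d$ has mass at least $3/4$, and its translate by $h$ has mass at most $1/4$. Thus $3\le e^{1+8a/\kappa}$, which gives $\kappa\lesssim a$.

*Localizing.* The function $f_1(z)=\sup_hf(z+h)e^{-\|h\|}$ satisfies $f\le f_1\le ef$ and $\|\nabla\log f_1\|_*\le1$ almost everywhere. Put
$$f_2(z)=f_1(z)\,\big(1-\|z\|_\infty/(2a)\big)_+.$$
Then $\int f_2\ge1/2$ and $\int\|\nabla f_2\|_*\le e(1+\kappa/(2a))\lesssim1$. Normalizing $f_2$ and shrinking by the factor $2a$ gives a random vector $U\in[-1,1]^d$ whose density satisfies $\int\|\nabla f_U\|_*\lesssim a$.

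*Forcing an exponential score.* Let $Y_i=U_i+\log\mathcal E_i$, with $\mathcal E$ independent of $U$. Put $S=-\nabla\log f_Y(Y)$. Convolution does not increase $\int\|\nabla f_U\|_*$, so $\mathbb E\|S\|_*\lesssim a$.

The variable $\log\mathcal E_i$ has density $\exp(x-e^x)$. Therefore
$$S_i=\mathbb E[e^{Y_i-U_i}\mid Y]-1\ge e^{Y_i-1}-1\ge e^{-2}\mathcal E_i-1.$$
In particular $\mathbb E|S_i|\gtrsim1$, so unconditionality and Jensen's inequality give $\|\mathbf 1\|_*\lesssim\mathbb E\|S\|_*$. Since $\mathcal E_i\le e^2(|S_i|+1)$, we conclude that
$$W\le e^2(\mathbb E\|S\|_*+\|\mathbf 1\|_*)\lesssim a.\qquad\square$$

### B.4 Sharpness

**Proof of Corollary 8.** The function $\phi(x)=\sqrt{x\log(ed/x)}$, with $\phi(0)=0$, is concave and increasing on $[0,d]$. Hence
$$\|h\|=\sum_k(\phi(k)-\phi(k-1))h_k^*=\sum_k(h_k^*-h_{k+1}^*)\phi(k)$$
is a symmetric norm, where $h_{d+1}^*=0$. It has $\varphi=\phi$, so every $A_j$ equals 1. Since $\phi(k)\ge\sqrt k$, with equality at $k=d$, we have $R=1$. Theorem 7 gives
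$$\mathrm{OPT}_{MR}\asymp(j^*+1)\,r/\sqrt\epsilon\asymp Jr/\sqrt\epsilon.$$

The points $\{\pm d^{-1/2}\}^d\subset K$ show that $\Pi\gtrsim1$. For the reverse bound, fix $t>0$, and let $m\in\{0,\dots,d\}$ be largest with $\phi(m)\le1/t$. Every $h\in K$ has $h_k^*\le1/\phi(k)$, so at most $m$ of its coordinates have modulus at least $t$. If $m=0$, then $\mathcal N(2t)=1$.

Otherwise, round $h/t$ toward zero. The resulting integer vector has at most $m$ nonzero entries, and its ℓ₁ norm is at most $m/(t\phi(m))\le t^{-2}$. Since $m\le mL_m\le t^{-2}$, the number of such vectors is at most
$$\binom dm\,2^m\,2^{m+t^{-2}}\le e^{4/t^2}.$$
Points with the same rounding are within ℓ∞ distance $2t$. Hence $\log\mathcal N(2t)\le4/t^2$, and $\Pi\le4$.

The second norm is $\sqrt d\,\|h\|_\infty$. Its unit ball is the convex hull of $\{\pm d^{-1/2}\}^d$, which lies inside the ball above. So again $R=1$ and $\Pi\asymp1$. The computation for ℓ∞ in Section 4 gives $\mathrm{OPT}_{MR}\asymp r/\sqrt\epsilon$. □
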